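\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rew}{\mathsf{reward}}

\title{The Value of Coherence in Non-Stationary Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online collaborative filtering relies on users of the same type having similar tastes. Huleihel, Pal and Shayevitz proposed a model in which such users are merely \emph{coherent}, meaning that their preference vectors have a large inner product, and in which each user may change type $V$ times during $T$ rounds. We determine what these assumptions guarantee when users and items are plentiful. The optimal fraction of likable recommendations is an explicit constant $\rho<1$. In particular, the near-perfect reward originally stated for the model is unattainable, and for sufficiently noisy ratings no algorithm beats random recommendation. The further reward lost to non-stationarity has a phase transition at $\rho=1/2$. Above this threshold the loss is $\widetilde O(V)$. At or below it, when $\rho$ beats random recommendation and the types are not too far apart, a user can change in a way that the ratings do not show. The loss is then $\widetilde\Theta(\min\{V/\nu,\sqrt{VT}\})$, where $\nu$ is the share of the smallest type. A polynomial-time algorithm attains these rates without knowing $V$ or $\nu$.
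\end{abstract}

\section{Introduction}

A recommendation system learns what a user enjoys from the ratings of people with similar tastes. In the theory of online collaborative filtering (CF), ``similar'' usually means ``identical''. Users fall into a few types, and the users of one type have the same preference vector \cite{BCS,BK,KB}, or at least the same set of likable items \cite{HR}. Under this premise, a large population can be served likable items almost all the time, even if no user may receive an item twice.

Huleihel, Pal and Shayevitz \cite{HPS} relax the premise in two ways. First, each user may change type up to $V$ times in $T$ rounds. Second, users of one type need only be \emph{coherent}: the inner product of their centered preference vectors must exceed a threshold. For any fixed $\delta>0$, the main theorem of \cite{HPS} promises $(1-\delta)T-\widetilde O(\sqrt{VT})$ likable recommendations per user. Its authors ask for information-theoretic upper bounds on this reward, and for an algorithm that does not need to know $V$. We address both requests by answering the following question: \emph{how much reward do coherent types guarantee, and how much of it is lost when users move between types?}

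\medskip\noindent\textbf{Main Contributions.}
We work under the assumptions of \cite{HPS}, with a fixed number of types and with numbers of users and items that are polynomially large in $T$. Our contributions are three-fold.

First, we find the exact leading term. When $V$ is small compared with $T$, the optimal reward is $(\rho+o(1))T$ for a constant $\rho<1$ that we give in closed form. Thus Theorem~1 of \cite{HPS} does not hold as stated, even in a static environment, and $\rho$ is the best constant that can replace its factor $1-\delta$.

Second, we bound the price of non-stationarity, that is, the shortfall from $\rho T$. In an explicit parameter range, which we call the \emph{masking regime} and which requires $\rho\le1/2$, the price is $\min\{V/\nu,\sqrt{VT}\}$ up to logarithms. Here $\nu$ is the share of the smallest type present. Everywhere else the price is $\widetilde O(V)$, and we give conditions under which this is tight. A square-root price is therefore unavoidable only in the masking regime, and only when some type is rare.

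Third, the algorithm behind these guarantees uses neither $V$ nor $\nu$. It never restarts, and it does not try to detect the changes of individual users.

\medskip\noindent\textbf{Related Work.}
The static model is due to Bresler, Chen and Shah \cite{BCS}. Heckel and Ramchandran \cite{HR} studied its one-class version, and nearly tight regret bounds for noiseless static models appear in \cite{BK,KB}. In all of these works the users of a type share their likable items, so our negative results do not affect them. Approximate similarity has been studied for noiseless, static preferences. Alon et al.\ \cite{AAAP} approximately reconstruct the preferences of users in a community of small Hamming diameter, and Pasteris et al.\ \cite{PVHGP} bound the regret on perturbed biclustered matrices. Bandits with changing latent types \cite{Hong,LWW} allow repeated actions and observe the reward that they maximize. We know of no earlier result that determines the reward available under coherence.

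Measuring performance against a fixed rate resembles satisficing. Zhang, Zhu and Xie \cite{ZZX} show that a bandit with $V\ge1$ changes has satisficing regret of order $V\log T$, provided some arm always exceeds the target by a margin. Our problem has no margin, and its reward is not observed: a rating does not reveal whether the item was likable. This is what makes a square-root price possible. The distinction recalls the one between locally and globally observable games in partial monitoring \cite{Bartok}.

We borrow several techniques. Hiding a change in a short window is the device of Garivier and Moulines \cite{GM}. Charging loss to information gain is the method of Russo and Van Roy \cite{RVR}, which Min and Russo \cite{MR} extended to changing environments. We apply it without a prior, using the empirical distribution of types in a group of users in place of a posterior. Merging groups whose distributions are close is akin to channel degrading \cite{TV}, and our pairwise similarity test is that of \cite{BCS,HPS}. The main new ingredients are the extremal instances, and the weight functions that tie the loss below $\rho$ to information (Lemma~\ref{lem:key}).

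\section{Model and Learning Problem}

We recall the model of \cite{HPS}. For $y\in\mathbb R^M$ we write $\av{y}\triangleq\frac1M\sum_iy_i$. Products, functions and inequalities of vectors are taken coordinatewise, so $\av{xy}$ is the normalized inner product. Also, $(x)_+\triangleq\max\{x,0\}$.

\medskip\noindent\textbf{Static Model.}
There are $N$ users, $M$ items and $K$ types. User $u$ has a type and a preference vector $p_u\in[0,1]^M$, both unknown to the algorithm. Put $x_u\triangleq2p_u-1$. Item $i$ is \emph{likable} for $u$ if $x_{ui}>0$. In each round $t\in[T]$ the algorithm gives every user $u$ an item $i_{u,t}$ that $u$ has not received before. It then observes an independent rating in $\{-1,+1\}$ whose mean is the corresponding entry of $x_u$.

\medskip\noindent\textbf{User Variations.}
The type $\cT_u(t)\in[K]$ and the vector $x_u(t)$ may depend on time, but the vector can change only when the type does. Both sequences are fixed in advance. Let $V_1$ be the largest number of type changes made by one user, and let $V_2\le V_1$ be the average number.

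\medskip\noindent\textbf{Learning Problem and Reward.}
The objective is the expected number of likable recommendations per user,
\[
\rew(T)\triangleq\E\sum_{t\in[T]}\frac1N\sum_{u\in[N]}\one\big[x_{u,i_{u,t}}(t)>0\big].
\]
Fix $\Delta\in(0,1/2)$, $\mu\in(0,1)$ and $0\le\gamma_1<\gamma_2<1/(4\Delta^2)$, and abbreviate
\[
a\triangleq2\Delta,\qquad b\triangleq1+a,\qquad g\triangleq4\gamma_2\Delta^2,\qquad g_1\triangleq4\gamma_1\Delta^2,\qquad d\triangleq g-g_1 .
\]
An instance is \emph{admissible} if the following hold in every round.
\begin{itemize}
\item[\textbf{A1}] $|x_{ui}|\ge a$ for all $u$ and $i$.
\item[\textbf{A2}] Every user has at least $\mu M$ likable items.
\item[\textbf{A3}] $\av{x_ux_{u'}}\ge g$ if $u$ and $u'$ have the same type, and $\av{x_ux_{u'}}\le g_1$ otherwise.
\item[\textbf{A4}] Every type that is present has at least $\nu N$ users.
\end{itemize}
Assumptions \textbf{A1}--\textbf{A3} are those of \cite{HPS}. We include $u=u'$ in \textbf{A3}; this case follows from \textbf{A1} when $\gamma_2\le1$. Assumption \textbf{A4} is the balance condition of \cite{HPS}, except that we let a type be absent and allow $\nu=0$. Bounds with $\nu=0$ in a denominator are read as infinite.

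Let $V\le T$ be a nonnegative integer. Define $\rew^*(T)$ to be the largest reward that an algorithm can guarantee on all admissible instances with $V_1\le V$. All our results remain true if the constraint is $V_2\le V$ instead. Throughout, $T\ge2$ and
\begin{equation}\label{eq:size}
M\ge T^2\log N,\qquad N\ge MT^{K+3}.
\end{equation}
For example, $M=T^3$ and $N=T^{K+6}$ will do for large $T$. The letters $c,C$ denote positive constants that depend only on $(\Delta,\mu,\gamma_1,\gamma_2,K)$ and may change from line to line. A tilde on $O$ or $\Theta$ hides factors of $\log N$ and $\log T$.

\section{Algorithms and Theoretical Guarantees}

We first describe the algorithm \textsc{Split-Merge} and then state the results. The algorithm takes a Lipschitz weight function $w:[-1,1]\to[0,\infty)$ and a constant $w_0>0$, both specified later.

\medskip\noindent\textbf{Batches and cells.}
Time is cut into batches of $B\triangleq L+2$ rounds, where $L\triangleq\lceil96d^{-2}\log N\rceil$; the last batch may be shorter. In batch $j$ the users are partitioned into a family $\cP_j$ of \emph{cells}. Each cell $\cC$ carries an estimate $\hat m_\cC\in[-1,1]^M$ of the average of $x_u$ over its members. A cell may contain several types. Initially there is one cell, with estimate $0$.

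\medskip\noindent\textbf{Exploration-Exploitation.}
For $m\in[-1,1]^M$, let $Q(m)$ be the distribution that picks item $i$ with probability proportional to $w(m_i)$. If $\av{w(m)}<w_0/2$, let $Q(m)$ be uniform instead. Members of $\cC$ are served from $Q(\hat m_\cC)$. Whenever any step selects an item that the user has already received, we recommend an arbitrary new item and \emph{record} the rating $-1$.

\medskip\noindent\textbf{Updating the cells.}
In each batch, one rating splits every cell in two. A small survey then estimates the mix of types in each part, and parts with nearly the same mix are merged.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Procedure 1} \ \textsc{Split-Merge}, batch $j$.
\begin{enumerate}
\item \emph{Split} (one round). For each $\cC\in\cP_j$, draw one item from $Q(\hat m_\cC)$ and recommend it to all of $\cC$. Divide $\cC$ according to the recorded ratings. Call the new partition $\cP_j'$.
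\item \emph{Survey} ($L+1$ rounds). Put each user in $\cS$ independently with probability $1/T$. In each of $L$ rounds, recommend one uniformly random item to all of $\cS$. In the last round, give each $u\in\cS$ an independent uniform item $I_u$ and record the rating $R_u$. Meanwhile, users in $\cC\setminus\cS$ receive fresh draws from $Q(\hat m_\cC)$.
\item \emph{Label.} Join two users of $\cS$ if the average product of their $L$ common ratings is at least $(g+g_1)/2$. While this graph has an induced path on three vertices, delete those three vertices. A disjoint union of cliques remains. Give the members of the $K$ largest cliques the labels $1,\dots,K$.
\item \emph{Merge.} For $\cD\in\cP_j'$, let $\hat\pi_{\cD,k}\triangleq\min\{1,Tn_{\cD,k}/|\cD|\}$, where $n_{\cD,k}$ counts the members of $\cD$ with label $k$. Form $\cP_{j+1}$ by merging cells that have the same vector $\lfloor T\hat\pi_\cD\rfloor$.
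\item \emph{Estimate.} For $\cC\in\cP_{j+1}$, let $\hat m_{\cC,i}$ be $\frac{TM}{|\cC|}\sum_{u\in\cS\cap\cC}R_u\one[I_u=i]$, clipped to $[-1,1]$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent\textbf{Theoretical performance guarantee.}
Suppose an item has mean rating $m$ in some group of users and is likable for a fraction $f$ of them. By \textbf{A1}, the pair $(m,f)$ lies in the parallelogram
\[
\Pi\triangleq\{(m,f):\ 0\le f\le1,\ \ bf-1\le m\le bf-a\}.
\]
Its two slanted sides determine the optimal rate. For $q\in(0,1]$ let
\[
r_-(q)\triangleq\frac{1-(bq-1)^2}{q}=2b-b^2q,\qquad
r_+(q)\triangleq\frac{1-(bq-a)^2}{q}=\frac{1-a^2}{q}+2ab-b^2q .
\]
Both functions have derivative at most $-1$. Their minimum $r$ equals $r_-$ on $(0,1/2]$ and $r_+$ on $[1/2,1]$, and $r(1)=0$. With $\kappa\triangleq(1-g)/\mu$, define $\rho\triangleq\min\{q\in[\mu,1]:r(q)\le\kappa\}$. Explicitly,
\begin{equation}\label{eq:rho}
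\rho=\max\left\{\mu,\ \min\left\{\frac{2b-\kappa}{b^2},\ \frac{2ab-\kappa+\sqrt{(2ab-\kappa)^2+4b^2(1-a^2)}}{2b^2}\right\}\right\}<1 .
\end{equation}
Put $\alpha\triangleq\mu/\rho$. The parameters are in the \emph{masking regime} if
\[
\mu<\rho\le1/2\qquad\text{and}\qquad d\le2(1-\alpha).
\]
Finally, let $m(q)\triangleq bq-1$ if $\rho\le1/2$ and $m(q)\triangleq bq-a$ if $\rho>1/2$. Set
\[
s\triangleq|m(\rho)|\in(0,1),\qquad g_0\triangleq\big(\alpha\, m(\rho)-(1-\alpha)\big)^2 .
\]
If $\rho>\mu$, then $r(\rho)=\kappa$, which gives
\begin{equation}\label{eq:s}
\kappa\rho=1-s^2,\qquad g=\alpha s^2+1-\alpha>g_0 .
\end{equation}

\begin{example}\label{ex:one}
Let $\Delta=0.1$, $\mu=0.49$, $\gamma_1=0.1$ and $\gamma_2=0.9$, and divide the users evenly and permanently among $K$ types. Toss a fair coin for each type and item. On heads, each user of that type independently draws $p_{ui}$ uniformly from $\{0.4,1\}$. On tails, the draw is from $\{0,0.6\}$. Inner products of distinct users concentrate around $0.16>g$ within a type and around $0<g_1$ across types, so the instance is admissible with high probability. Yet every unseen item is likable with probability exactly $1/2$, whatever has been observed. Hence, for every algorithm, some admissible instance of this form holds the reward to $T/2+O(1)$ (Lemma~\ref{lem:random}). Theorem~1 of \cite{HPS} with $\delta=0.1$ would give $0.9\,T-O(\log N)$.
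\end{example}

\begin{example}
Let $\Delta=0.4$ and $\mu=1/4$. Then $\rho=\mu$ for $\gamma_2\le121/256$, and $\rho>1/2$ for $\gamma_2>101/128$. At $\gamma_2=3/4$ we have $\rho\approx0.469$, and every $\gamma_1$ falls in the masking regime. At $\gamma_2=1$ we have $\rho\approx0.623$.
\end{example}

Our first result limits the reward of every algorithm.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:size}.
\begin{enumerate}
\item[(a)] For all parameters, and even for $V=0$,
\[\rew^*(T)\le\rho T+C.\]
\item[(b)] If $K(1-\alpha)>1$, $g_1>g_0$, $\nu\le1/(2K)$ and $V\ge1$, then
\[\rew^*(T)\le\rho T+C-cV.\]
\item[(c)] In the masking regime, if $K\ge2$, $\nu\le\mu/16$ and $V\ge2$, then
\[\rew^*(T)\le\rho T+C-c\min\big\{V/\nu,\sqrt{VT}\big\}.\]
\end{enumerate}
\end{theorem}

Our second result matches these bounds up to logarithms.

\begin{theorem}\label{thm:direct}
Assume \eqref{eq:size}, consider any admissible instance, and let $\widetilde V\triangleq(V_2+1)\log N\log T$. If $\rho=\mu$, random recommendation earns at least $\rho T-1$. If $\rho>\mu$, there are explicit $w$ and $w_0$, depending only on $(\Delta,\mu,\gamma_1,\gamma_2)$, for which \textsc{Split-Merge} earns
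\[
\rew(T)\ge\rho T-C\cdot
\begin{cases}
\min\big\{\widetilde V/\nu,\sqrt{\widetilde VT}\big\}&\text{in the masking regime},\\[2pt]
\widetilde V&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The proofs are in Appendices~\ref{app:A} and~\ref{app:B}. We now discuss what the theorems say.

Coherence can be worth nothing. If $\Delta\le1/6$ and $\gamma_2\le1$, then $\mu r(\mu)\le1-(1-a)^2/4\le1-g$, so $\rho=\mu$ and random recommendation is minimax optimal. The reason is visible in Example~\ref{ex:one}: users can agree on which items deserve higher ratings while the signs of their preferences are independent. This also locates the gap in \cite{HPS}. The proof of Lemma~3 there compares the ratings of the neighbors of $u$ on item $i$ with a binomial variable of parameter $p_{ui}$. The conclusion drawn from that step needs the neighbors to find the same items likable as $u$, which \textbf{A3} does not ensure.

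The threshold $\rho=1/2$ has a geometric explanation. In the worst static instance, a type rejects a fraction $1-\alpha$ of the items outright, and each remaining item is likable for a fraction $\rho$ of its users. To be coherent, the type must make $|m|$ as large as $\Pi$ allows on those items. For $\rho>1/2$ this means the \emph{highest} ratings compatible with $f=\rho$, so $f$ cannot fall unless the ratings fall too. For $\rho\le1/2$ the \emph{lowest} compatible ratings do the job, and then $f$ can fall while the ratings stay the same. Such a change can be discovered only by recommending items that the old type rejects.

The role of $\nu$ is less expected. A type that imitates the worst instance in this way cannot itself be a worst instance, so its users can be served at a rate above $\rho$. If the type is common, this surplus pays for the search. For fixed $\nu>0$ the price of non-stationarity is therefore always $\widetilde O(V)$.

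\section{Conclusion and Outlook}

We determined the reward rate that coherent types guarantee, and showed that the price of non-stationarity is of square-root order only when rare types can mask a change. Several questions remain. Our bounds on the price differ by logarithmic factors, and we have not tracked how the constants depend on the model parameters. Outside the masking regime, we proved that a price of order $V$ is necessary only under the conditions of Theorem~\ref{thm:converse}(b). The population size in \eqref{eq:size} has an exponent that grows with $K$, and we do not know whether this is needed. Finally, the optimal rate may fall below $\rho$ when $T$ is a constant fraction of $M$, since the best items can then run out.

\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{app:A}

Bounded values of $T$ are absorbed by the constant $C$ in both theorems, so in the appendices we take $T$ larger than a suitable constant. Put $\xi\triangleq3/T$. All three parts use one construction.

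\begin{lemma}[Random Instances]\label{lem:random}
Let $K'\le K$. Draw, independently for each item $i$ and from a common law, a list of points $(m_{ki},f_{ki})\in\Pi$, $k\in[K']$. Suppose that
\begin{equation}\label{eq:moments}
\E f_{ki}\ge\mu+\xi,\qquad\E m_{ki}^2\ge g+\xi,\qquad\E m_{ki}m_{li}\le g_1-\xi\quad(k\ne l).
\end{equation}
Independently draw type sequences in $[K']$ that always have $V_1\le V$ and satisfy \textbf{A4} with probability at least $1-C/T$. Consider the game in which recommending $i$ to a user of type $k$ pays $f_{ki}$ and produces an independent rating of mean $m_{ki}$. Only the ratings are observed. Then $\rew^*(T)$ exceeds the optimal expected payoff per user in this game by at most $C$.
\end{lemma}

\begin{proof}
For every $(m,f)\in\Pi$ there is a law on $\{-1,-a,a,1\}$ with mean $m$ that is positive with probability $f$. Indeed, the supports $\{-1,a\}$ and $\{-a,1\}$ give the means $bf-1$ and $bf-a$, and mixtures give the rest. Given the lists, draw $x_{uki}$ from the law for $(m_{ki},f_{ki})$, independently over $(u,k,i)$. User $u$ has the vector $(x_{uki})_i$ whenever its type is $k$.

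Assumption \textbf{A1} holds. Assumptions \textbf{A2} and \textbf{A3} follow from at most $2(NK)^2$ inequalities, each about an average of $M$ independent variables in $[-1,1]$. By \eqref{eq:moments} and $\E x_{uki}^2\ge\E m_{ki}^2$, each holds in expectation with margin $\xi$. By Hoeffding's inequality, each fails with probability at most $e^{-M\xi^2/2}\le N^{-4}$. So the instance is admissible with probability at least $1-C/T$. Conditioning on this event changes the expected reward by at most $C$.

A user rates each item at most once. Hence, given the lists and the types, the entry $x_{uki}$ is independent of everything observed before $u$ receives $i$. The rating and the likability of that recommendation therefore have conditional means $m_{ki}$ and $f_{ki}$.
\end{proof}

\subsection{The Static Bound}

Let $q\triangleq\rho+3\xi/\mu^2<1$ and $\alpha'\triangleq(\mu+\xi)/q\le1$. Call a type \emph{basic} if its point for item $i$ is $(m(q),q)$ with probability $\alpha'$, and $(-1,0)$ otherwise. In the first case we say that $i$ is \emph{open} for that type.

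A basic type has $\E f=\mu+\xi$. Write $r_\pm$ for $r_-$ if $\rho\le1/2$ and for $r_+$ otherwise. Since $r_\pm(\rho)\le\kappa\le1/\mu$ and $r_\pm'\le-1$,
\[
1-\E m^2=(\mu+\xi)\,r_\pm(q)\le(\mu+\xi)\Big(\kappa-\frac{3\xi}{\mu^2}\Big)\le1-g-\xi .
\]
Now give all users one basic type forever. Then \eqref{eq:moments} holds and no recommendation pays more than $q$. As $qT\le\rho T+C$, part (a) follows.

\subsection{Unpredictable Changes}

For part (b), make each item open for a uniformly random set of $n$ types, where $n\in\{\lfloor\alpha'K\rfloor,\lceil\alpha'K\rceil\}$ has mean $\alpha'K$. All $K$ types are then basic. Since $\alpha'=\alpha+O(\xi)$ and $K(1-\alpha)>1$, we have $n\le K-1$.

Among integer-valued variables with its mean, $n$ has the least variance. Comparing with a binomial variable gives $\E\,n(n-1)\le K(K-1)\alpha'^2$. Thus the events that an item is open for two given types are nonpositively correlated, and
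\[
\E m_{ki}m_{li}\le(\E m_{ki})^2=g_0+O(\xi)\le g_1-\xi .
\]

Let every user draw an independent uniform type in each of the rounds $1,\dots,V$ and keep the last one. By Chebyshev's inequality, all types have at least $N/(2K)$ users in all rounds with probability at least $1-CT/N$. In each of the first $V$ rounds, the current type is independent of the recommended item and its list. So the expected payoff in such a round is at most $q(1-1/K)$. The total is at most $qT-qV/K$, which proves part (b).

\subsection{Masked Changes}

For part (c) we use two types. Type 1 is basic, with set of open items $A$. Let $\beta\triangleq\min\{(1-a)/b,\ \rho,\ (1-\alpha)/2\}$, and define type 2 by the following table of points $(m,f)$.
\[
\begin{array}{c|cc}
&i\in A&i\notin A\\\hline
\text{type }1&(bq-1,\ q)&(-1,0)\\
\text{type }2&(bq-1,\ q-\beta)&(1,1)
\end{array}
\]
All four points lie in $\Pi$. We have $\E f_2=\E f_1-\alpha'\beta+1-\alpha'\ge\E f_1$ and $\E m_2^2=\E m_1^2$. Moreover,
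\[
\E m_1m_2=\E m_1^2-2(1-\alpha')=-1+(\mu+\xi)\psi(q),\qquad\psi(q)\triangleq2/q-r_-(q).
\]
In the masking regime, $-1+\mu\psi(\rho)=g-2(1-\alpha)\le g_1$. Also $\psi(\rho)\le2/\mu$, and $\psi'(q)=b^2-2/q^2\le-1$ for $q\le0.6$. Hence $\E m_1m_2\le g_1+2\xi/\mu-3\xi/\mu\le g_1-\xi$, and \eqref{eq:moments} holds.

We next choose the type sequences. Since $\rew^*$ is nonincreasing in $V$, we may assume $V\le(\mu/16)^2T$, at the cost of a smaller $c$. Set
\[
\ell\triangleq\Big\lfloor\frac\mu{16}\min\big\{1/\nu,\sqrt{T/V}\big\}\Big\rfloor\ge1,\qquad
p\triangleq\frac{\mu}{4\ell},\qquad n\triangleq\lfloor V/2\rfloor,\qquad W\triangleq\Big\lfloor\frac n{2p}\Big\rfloor .
\]
Then $4\nu\le p\le1/4$ and $W\ell\le V\ell^2/\mu\le T$. Divide the first $W\ell$ rounds into $W$ windows of length $\ell$. For each window, every user tosses an independent coin with heads probability $p$. A user is \emph{eligible} if it has had fewer than $n$ heads before. An eligible user with heads has type 2 throughout the window. In all other cases, and after the last window, the type is 1.

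Clearly $V_1\le2n\le V$. By Markov's inequality, a user is eligible in a given window with probability at least $1/2$, so it has type 2 with probability between $p/2$ and $p$. By Chebyshev's inequality, the share of type 2 lies in $[p/4,1/2]$ in every window, except with probability $16W/(Np)\le C/T$. This gives \textbf{A4}.

Fix a user and a window. Condition on the lists, on the coins of the other users, and on earlier coins of this user that make it eligible. The two types have the same rating law on $A$. So, until this user is first given an item outside $A$ during the window, the whole history has the same law under heads and tails. Let $\theta$ be the common probability that this happens.

Under tails, such an item pays $0$ instead of $q$. Under heads, the user earns $(q-\beta)\ell$ if it stays in $A$, and at most $\ell$ otherwise. The expected payoff in the window therefore exceeds $q\ell$ by at most
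\[
-(1-p)q\theta+p\ell\big(\theta-(1-\theta)\beta\big)\le-\frac\mu2\theta+\frac\mu4\big(\theta-(1-\theta)\beta\big)\le-\frac{\mu\beta}4 .
\]
Rounds of ineligible users and rounds after the last window pay at most $q$. So the total is at most $qT-\mu\beta W/8$. Since $W\ge n\ell/\mu\ge c\min\{V/\nu,\sqrt{VT}\}$, part (c) follows. \qed

\section{Proof of Theorem~\ref{thm:direct}}\label{app:B}

A uniformly random item is likable and new with probability at least $\mu-T/M$. This settles the case $\rho=\mu$, so assume $\rho>\mu$.

Fix a round and a cell $\cC$. Let $\pi_k$ be the share of type $k$ in $\cC$. For each type present in $\cC$, let $m_k,f_k\in\mathbb R^M$ be the averages of $x_u$ and of $\one[x_u>0]$ over its members in $\cC$. Define the vectors
\[
m\triangleq\sum_k\pi_km_k,\qquad f\triangleq\sum_k\pi_kf_k,\qquad v\triangleq\sum_k\pi_k(m_k-m)^2,
\]
and the numbers
\[
X\triangleq\av{w(m)(f-\rho)},\qquad J\triangleq\av{w(m)v},\qquad Z\triangleq\av{w(m)} .
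\]
Drawing an item with weights $w(m)$ earns $\rho+X/Z$ per member of the cell. The number $J$ measures how much a rating of that item reveals about the type. For a partition of the users, let $\bar G$ and $\bar J$ be the averages of $X/Z$ and of $J$ over its cells, with weights $|\cC|/N$.

The key lemma says that the reward falls below $\rho$ only when the ratings are informative. We prove it in Sections~\ref{sec:low} and~\ref{sec:high}.

\begin{lemma}[Loss and Information]\label{lem:key}
There are a Lipschitz function $w\ge0$ and a constant $w_0>0$ such that every cell has $Z\ge w_0$, and every partition satisfies
\[
\bar G\ge-C\min\big\{\bar J/\nu,\sqrt{\bar J}\big\}\ \text{ in the masking regime},\qquad\bar G\ge-C\bar J\ \text{ otherwise}.
\]
\end{lemma}

We record two consequences of the properties of $w$. First, $Q(\hat m)$ gives each item probability at most $C/M$, for any $\hat m$. So a draw is a repeat for a given user with probability at most $CT/M\le C/T$. Second, if $m$ is the mean of a cell, then
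\begin{equation}\label{eq:tv}
\|Q(\hat m)-Q(m)\|_{\mathrm{TV}}\le C\av{|\hat m-m|}.
\end{equation}
This includes the case $\av{w(\hat m)}<w_0/2$, because then $\av{|\hat m-m|}\ge c$.

Let $t_j$ be the first round of batch $j$. All quantities attached to $\cP_j$ or $\cP_j'$, such as $\bar G_j$ and $\bar J_j$ for $\cP_j$, refer to the types and vectors at time $t_j$. Call a user \emph{steady} in batch $j$ if its type is constant from $t_j$ through $\min\{t_{j+1},T\}$. Let $\zeta_j$ be the fraction of users who are not steady, so that $\sum_j\zeta_j\le V_2$. Finally, let
\[
e_j\triangleq\sum_{\cC\in\cP_j}\frac{|\cC|}N\av{|\hat m_\cC-m_\cC|}\le2 .
\]

\subsection{Accuracy of the Survey}

\begin{lemma}\label{lem:survey}
For every batch $j$ except the last, $\E e_{j+1}\le C(\zeta_j+1/T)$. Moreover, after a suitable (random) permutation of the labels,
\[
\E\sum_{\cD\in\cP_j'}\frac{|\cD|}N\|\hat\pi_\cD-\pi_\cD\|_1\le C(\zeta_j+1/T).
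\]
\end{lemma}

\begin{proof}
Condition on the history up to the end of the split. The partition $\cP_j'$ has at most $2(T+1)^K$ cells. By Cauchy--Schwarz and \eqref{eq:size},
\begin{equation}\label{eq:cs}
\sum_{\cD\in\cP_j'}\sqrt{TM|\cD|}\le\sqrt{2(T+1)^KTMN}\le CN/T .
\end{equation}

\emph{Means.} Let $R_u^*=R_u$ unless $I_u$ is a repeat. In that case let $R_u^*$ be an independent rating of $I_u$ with the correct mean. Define $Y_u\in\mathbb R^M$ by $Y_{ui}\triangleq TM\,\one[u\in\cS,I_u=i]R_u^*$. These vectors are independent, $\E Y_u=x_u(t_{j+1}-1)$ and $\E\av{Y_u^2}=TM$. Hence
\[
\E\Big\langle\Big|\sum_{u\in\cD}(Y_u-\E Y_u)\Big|\Big\rangle\le\sqrt{TM|\cD|}.
\]
Cells of $\cP_{j+1}$ are unions of cells of $\cP_j'$. So by \eqref{eq:cs} and the triangle inequality, sampling contributes at most $C/T$ to $\E e_{j+1}$. Using $R_u$ in place of $R_u^*$ contributes at most $2T/M$. Passing to time $t_{j+1}$ contributes at most $2\zeta_j$, and clipping only reduces the error.

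\emph{Labels.} Take two steady users $u,u'\in\cS$. Given the past, each of their $L$ products of ratings has mean within $4T/M\le d/4$ of $\av{x_ux_{u'}}$. By the Azuma--Hoeffding inequality, the pair is misjudged with probability at most $e^{-Ld^2/32}\le N^{-3}$. So, except with probability $1/N$, steady users in $\cS$ are adjacent exactly when they have the same type. The exceptional event contributes at most $K/N$ to the bound.

Suppose it does not occur, and let $n$ be the number of users in $\cS$ who are not steady. Every deleted triple contains such a user, so at most $2n$ steady users are deleted. The surviving steady users of each type lie in one clique, and different types lie in different cliques. If some of these at most $K$ cliques are unlabeled, then at least as many labeled cliques contain no steady user, and those are no smaller. So at most $n$ surviving steady users are unlabeled. After permuting the labels, all but $4n$ users of $\cS$ thus carry their own type.

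Since $\E n=\zeta_jN/T$, these users contribute at most $8\zeta_j$ to the bound. Finally, if $\cD_k$ is the type-$k$ part of $\cD$, then $\E\big|T|\cS\cap\cD_k|-|\cD_k|\big|\le\sqrt{T|\cD|}$. By \eqref{eq:cs}, sampling contributes at most $C/T$.
\end{proof}

\subsection{The Information Budget}

\begin{lemma}\label{lem:budget}
$\sum_j\E\bar J_j\le C(V_2+1)\log T$.
\end{lemma}

\begin{proof}
Let $H$ denote entropy. Put $\Phi_j\triangleq\sum_{\cC\in\cP_j}\frac{|\cC|}NH(\pi_\cC)\in[0,\log K]$, and define $\Phi_j'$ from $\cP_j'$ in the same way.

\emph{Splitting lowers the entropy.} Condition on the past and on the item $i$ drawn for a cell $\cC$. After the split, the average entropy of the parts of $\cC$ is the conditional entropy of the type given the recorded rating, under their empirical joint law in $\cC$. Conditional entropy is concave in the joint law. So its expectation is at most its value at the expected law, which is $H(\pi_\cC)$ minus a mutual information.

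Let $\tilde v_i$ be defined like $v_i$, but from the means of the recorded ratings. By Pinsker's inequality the mutual information is at least $\tilde v_i/2$. Also, $|\tilde v_i-v_i|$ is at most $8$ times the fraction of $\cC$ for which $i$ is a repeat. Averaging over $i$ with \eqref{eq:tv}, and then over cells, gives
\begin{equation}\label{eq:split}
\E\Phi_j'\le\E\Phi_j-c\,\E\bar J_j+C(\E e_j+1/T).
\end{equation}

\emph{Merging and type changes raise it only slightly.} If $x,y\in[0,1]$ are at distance $h$, then $|x\log x-y\log y|\le h\log(e/h)\le h\log T+1/T$. Therefore
\begin{equation}\label{eq:cont}
|H(\pi)-H(\pi')|\le\|\pi-\pi'\|_1\log T+K/T .
\end{equation}
Consider the parts $\cD$ that are merged into one cell $\cC$. Their estimates $\hat\pi_\cD$ are within $K/T$ of a common vector in $\ell_1$. At time $t_j$, the type distribution $\pi_\cC$ is the weighted average of the $\pi_\cD$. By the triangle inequality, with labels permuted as in Lemma~\ref{lem:survey},
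\[
\sum_{\cD\subseteq\cC}|\cD|\,\|\pi_\cD-\pi_\cC\|_1\le2\sum_{\cD\subseteq\cC}|\cD|\big(\|\pi_\cD-\hat\pi_\cD\|_1+K/T\big).
\]
Passing from time $t_j$ to $t_{j+1}$ moves the $\pi_\cC$ by at most $2\zeta_j$ on average. So \eqref{eq:cont} and Lemma~\ref{lem:survey} give
\begin{equation}\label{eq:merge}
\E\Phi_{j+1}\le\E\Phi_j'+C(\zeta_j+1/T)\log T .
\end{equation}
Sum \eqref{eq:split} and \eqref{eq:merge} over all batches but the last, using $\sum_j\E e_j\le C(V_2+1)$ from Lemma~\ref{lem:survey}. The last batch has $\bar J_j\le C$.
\end{proof}

\subsection{Collecting Terms}

Consider a round of batch $j$. Serving each cell from $Q(m_\cC)$, with preferences frozen at time $t_j$, would earn $\rho+\bar G_j$ per user. By \eqref{eq:tv}, estimation costs at most $Ce_j$. Type changes cost at most $\zeta_j$, and the survey and repeats cost at most $C/T$. If batch $j$ has length $B_j\le B$, then Lemma~\ref{lem:survey} yields
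\[
\rew(T)\ge\rho T+\sum_jB_j\,\E\bar G_j-CB(V_2+1).
\]
By Lemma~\ref{lem:budget}, $\sum_jB_j\E\bar J_j\le C\widetilde V$. By Cauchy--Schwarz, $\sum_jB_j\E\sqrt{\bar J_j}\le C\sqrt{\widetilde VT}$. Also $B(V_2+1)\le C\widetilde V$. The theorem is trivial if $\widetilde V>T$, and otherwise $\widetilde V\le\min\{\widetilde V/\nu,\sqrt{\widetilde VT}\}$. Theorem~\ref{thm:direct} now follows from Lemma~\ref{lem:key}. \qed

\subsection{Proof of Lemma~\ref{lem:key} for \texorpdfstring{$\rho\le1/2$}{rho at most 1/2}}\label{sec:low}

We begin with facts that hold for every $\rho$. In a given cell, let type 1 be a most frequent type, and put $\varepsilon\triangleq1-\pi_1$. Averaging \textbf{A1}--\textbf{A3} over users shows that $(m_k,f_k)$ and $(m,f)$ lie in $\Pi$ coordinatewise. It also gives $\av{f_k}\ge\mu$, $\av{m_k^2}\ge g$, and $\av{m_km_l}\le g_1$ for $k\ne l$. Since
\[
v=\sum_k\pi_km_k^2-m^2=\frac12\sum_{k,l}\pi_k\pi_l(m_k-m_l)^2\le\sum_k\pi_k(m_k-m_1)^2,
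\]
we obtain
\begin{equation}\label{eq:facts}
\av{m^2}\ge g-\av v,\qquad v\le2(1+m),\qquad d\varepsilon\le\av v\le4\varepsilon,\qquad|m-m_1|\le2\varepsilon .
\end{equation}
Also $\av{1+m}\ge b\av f\ge\mu$.

Now let $\rho\le1/2$. Then $s=1-b\rho\ge b\rho-a$, and $\kappa=b(1+s)$ by \eqref{eq:s}. Take
\[
w(m)\triangleq b\big[(1+m)+(m+s)_+\big],\qquad w_0\triangleq\mu .
\]

\medskip\noindent\emph{Step 1: the square-root bound.}
Put $z\triangleq b(f-\rho)$. The definition of $\Pi$ gives $|z-m|\le s$. By \eqref{eq:s}, in each coordinate,
\[
w(m)(f-\rho)-(\kappa f-1+m^2)=\big[m-s+(m+s)_+\big]z-m^2+s^2 .
\]
If $m\le-s$, then $z\le m+s\le0$, and the right side equals $(m-s)(z-m-s)\ge0$. If $m>-s$, it equals $z^2+s^2-(z-m)^2\ge z^2$. So it is always at least $(z)_+^2$. Average over items and use $\kappa\av f\ge1-g$ to get
\begin{equation}\label{eq:X}
X\ge\av{m^2}-g+\av{(z)_+^2}\ge-\av v .
\end{equation}
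By \eqref{eq:facts}, $J\ge\av{(1+m)v}\ge\av{v}^2/2$. Let $U$ be the weighted average of $\av v$ over the cells. Then $U^2\le2\bar J$, and $\bar G\ge-CU\ge-C\sqrt{\bar J}$.

\medskip\noindent\emph{Step 2: a criterion for the linear bound.}
For each type $k\ne1$ present in a cell, let
\[
D_k\triangleq\av{\min\{1+m,\ |m_k-m|\}}.
\]
Suppose there are constants $\varepsilon_0,\theta>0$ such that
\begin{equation}\label{eq:star}
X<0\ \text{ and }\ \varepsilon\le\varepsilon_0\quad\Longrightarrow\quad D_k\ge\theta\ \text{ for all such }k .
\end{equation}
Then every cell has $X\ge-CJ$, and so $\bar G\ge-C\bar J$. Indeed, nothing is needed if $X\ge0$. If $\varepsilon>\varepsilon_0$, then $J\ge(d\varepsilon_0)^2/2$ while $X\ge-1$. In the remaining case $X\ge-4\varepsilon$, and Jensen's inequality gives
\[
J\ge\sum_{k\ne1}\pi_k\av{(1+m)(m_k-m)^2}\ge\sum_{k\ne1}\pi_kD_k^3\ge\varepsilon\theta^3 .
\]

\medskip\noindent\emph{Step 3: outside the masking regime.}
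Here $d>2(1-\alpha)$, and we verify \eqref{eq:star}. If $X<0$, then \eqref{eq:facts} and \eqref{eq:X} give $\av{(z)_+^2}\le4\varepsilon$, so $\av{(f-\rho)_+}\le2\sqrt\varepsilon$. For $\eta\in(0,1)$ let $A\triangleq\{i:1+m_i>\eta\}$. Outside $A$ we have $f\le\eta$. Hence
\[
\mu\le\av f\le\rho|A|/M+2\sqrt\varepsilon+\eta .
\]
On $A$ we have $|m_k-m|\le(2/\eta)\min\{1+m,|m_k-m|\}$, and outside $A$ we use $|m_k-m|\le2$. Together with $\av{m^2}\ge g-4\varepsilon$ and $\av{mm_k}\le g_1+2\varepsilon$, this yields
\[
d-6\varepsilon\le\av{m(m-m_k)}\le\av{|m-m_k|}\le2(1-\alpha)+\frac{2(\eta+2\sqrt\varepsilon)}\rho+\frac{2D_k}\eta .
\]
Small enough constants $\eta$ and $\varepsilon_0$ now give \eqref{eq:star}.

\medskip\noindent\emph{Step 4: the bound in terms of $\nu$.}
Let $\varphi(y)\triangleq y^2+(y-s)_+^2$ and $\sigma(y)\triangleq\av{\varphi(y)}-g$. Since $z\ge m-s$, \eqref{eq:X} gives $X\ge\sigma(m)$. Let $y_k$ be the average of $x_u$ over \emph{all} users of type $k$, and put $c_1\triangleq(1-s)^2/16$. There are two cases.

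Suppose first that $\sigma(y_k)>c_1d$ for some type $k$ that is present. The derivative of $\varphi$ is $4$-Lipschitz, so $\sum_l\pi_l\varphi(m_l)\le\varphi(m)+2v$. Every $\sigma(m_l)$ is nonnegative, and therefore
\[
X/Z\ge c\,\pi_k\sigma(m_k)-C\av v .
\]
Average over cells. By the convexity of $\sigma$ and \textbf{A4}, the average of $\pi_k\sigma(m_k)$ is at least $\nu\sigma(y_k)$. Hence $\bar G\ge c\nu-CU\ge-CU^2/\nu\ge-C\bar J/\nu$.

Suppose instead that $\sigma(y_k)\le c_1d$ for all types present. We verify \eqref{eq:star} using the following inequality for real $x,y,m\in[-1,1]$:
\begin{equation}\label{eq:point}
xy+c_1(y-m)^2\le\tfrac12\big[\varphi(y)+m^2\big]+2\min\{1+m,\ |x-m|\}.
\end{equation}
With $|x-m|$ in place of the minimum, it follows from $xy\le my+|x-m|$ and $c_1\le1/2$. With $1+m$ in place of the minimum, it suffices to check $m=-1$, because $c_1(y-m)^2-m^2/2$ is $2$-Lipschitz in $m$. As $xy\le|y|$, we then need
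\[
2c_1(1+y)^2\le(1-|y|)^2+(y-s)_+^2 .
\]
This is clear for $y\le0$. For $y>0$ we have $(1-y)+(y-s)_+\ge1-s$, so the right side is at least $(1-s)^2/2=8c_1$. This proves \eqref{eq:point}.

Take a cell with $X<0$ and $\varepsilon\le d/8$, and a type $k\ne1$ present in it. By \eqref{eq:X}, $\av{m^2}<g$. By \textbf{A3}, $\av{m_ky_k}\ge g$ and $\av{(y_k-m_1)^2}\ge2d$, so $\av{(y_k-m)^2}\ge2d-8\varepsilon\ge d$. Averaging \eqref{eq:point} over items with $x=m_k$ and $y=y_k$ gives
\[
g+c_1d\le g+c_1d/2+2D_k .
\]
Thus \eqref{eq:star} holds with $\theta=c_1d/4$, and $\bar G\ge-C\bar J\ge-C\bar J/\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:key} for \texorpdfstring{$\rho>1/2$}{rho above 1/2}}\label{sec:high}

Now $s=b\rho-a$, and \eqref{eq:s} gives $\kappa/b=(1+s)(1-\rho)/\rho<1+s$. In particular $\kappa<4$. Define the constants
\[
\eta\triangleq\frac{1+s-\kappa/b}4,\qquad\lambda\triangleq\frac\kappa{2bs},\qquad\varepsilon_0\triangleq\frac\eta{9+2\lambda},\qquad\tau\triangleq\min\Big\{\frac\mu2,\frac{d\varepsilon_0}8\Big\}.
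\]
Note that $0<\eta<1/2$ and $\tau\le\eta/2$. Let
\[
w_-(m)\triangleq\tau(1+m-\tau)_+,\qquad w_+(m)\triangleq\kappa+b(m+s)+\frac{b\eta}4(m-s).
\]
Take $w\triangleq(1-\chi)w_-+\chi w_+$, where $\chi(m)$ is $(m+s-\eta)/\eta$ clipped to $[0,1]$. Wherever $\chi>0$ we have $w_+\ge\kappa+b\eta/2$. Hence $w(m)\ge\min\{\tau,\kappa/2\}(1+m-\tau)_+$, and $Z\ge w_0\triangleq\min\{\tau,\kappa/2\}\,\mu/2$. We show that every cell has $X\ge-CJ$.

If $\varepsilon>\varepsilon_0$, then $\av v\ge8\tau$ by \eqref{eq:facts}. Items with $1+m\le2\tau$ have $v\le4\tau$, and all other items have $w(m)\ge c$. So $J\ge c$, while $X\ge-C$.

Now let $\varepsilon\le\varepsilon_0$. We combine \textbf{A2} for the majority type with coherence for all types, giving extra weight to the minority. Put $\beta_1\triangleq1-(1+\lambda)\varepsilon$ and $\beta_k\triangleq(1+\lambda)\pi_k$ for $k\ne1$. These weights are nonnegative and sum to one. So the vector
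\[
\Gamma\triangleq\kappa f_1-1+\sum_k\beta_km_k^2=\kappa f_1-1+(1+\lambda)(m^2+v)-\lambda m_1^2
\]
satisfies $\av\Gamma\ge\kappa\mu-1+g=0$. We claim that for a large constant $\Lambda$, in each coordinate,
\begin{equation}\label{eq:cert}
w(m)(f-\rho+\Lambda v)\ge\Gamma .
\end{equation}
Averaging \eqref{eq:cert} gives $X\ge-\Lambda J$, as required. The left side is linear in $w$. So it is enough to prove \eqref{eq:cert} for $w_-$ when $m\le-s+2\eta$, and for $w_+$ when $m\ge-s+\eta$. Put $y\triangleq m_1-m$, and note that $y^2\le v/\pi_1\le2v$.

\medskip\noindent\emph{Case 1: $m\le-s+2\eta$, with weight $w_-$.}
We have $\beta_1(1-m_1)\ge1-m-(4+2\lambda)\varepsilon\ge1+s-3\eta$. Using $bf_1\le1+m_1$ and $\kappa/b=1+s-4\eta$,
\[
\Gamma\le\kappa f_1-\beta_1(1-m_1^2)\le(1+m_1)\big[\kappa/b-\beta_1(1-m_1)\big]\le-\eta(1+m_1)\le0 .
\]
If $w_-(m)=0$ or $\Lambda v\ge1$, the left side of \eqref{eq:cert} is nonnegative and we are done. Otherwise $1+m>\tau$, and $|y|\le\tau/2$ provided $\Lambda\ge8/\tau^2$. Then $1+m\le2(1+m_1)$, and the left side is at least $-\tau(1+m)\ge-\eta(1+m_1)\ge\Gamma$.

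\medskip\noindent\emph{Case 2: $m\ge-s+\eta$, with weight $w_+$.}
Let $h\triangleq m-s$ and $\omega_k\triangleq f_k-\rho-(m_k-s)/b$. The definition of $\Pi$ gives $\omega_k\ge0$, so $f-\rho\ge\pi_1\omega_1+h/b$. Since $\varepsilon\le\eta/9$ and $\kappa<4$, we have $\pi_1w_+\ge(1-\varepsilon)(\kappa+b\eta/2)\ge\kappa$. Hence
\[
w_+(m)(f-\rho)\ge\kappa\omega_1+\frac{\kappa h}b+h(m+s)+\frac{\eta h^2}4 .
\]
To bound $\Gamma$, use \eqref{eq:s}, $f_1-\rho=\omega_1+(h+y)/b$, $m_1^2\ge m^2+2my$ and $\kappa/b=2\lambda s$. They give
\[
\Gamma\le\kappa\omega_1+\frac{\kappa h}b+h(m+s)+(1+\lambda)v-2\lambda hy .
\]
Finally, $-2\lambda hy\le\eta h^2/4+8\lambda^2v/\eta$. Thus $\Gamma\le w_+(m)(f-\rho)+(1+\lambda+8\lambda^2/\eta)v$. Since $w_+\ge\kappa$, inequality \eqref{eq:cert} holds once $\kappa\Lambda\ge1+\lambda+8\lambda^2/\eta$. \qed

\end{document}
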